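\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,mathtools,algorithmic,algorithm,enumerate}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\near}{\mathrm{near}}
\newcommand{\far}{\mathrm{far}}
\DeclareMathOperator{\err}{err}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{How Long Must the Warm-Up Be?\\ Decentralized Optimization in Random Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gossip optimization on directed graphs can dispense with out-degrees if each node first learns its Perron weight in a warm-up period. We ask how accurate a warm-up of $T$ rounds can be when $N$ unequal radios are scattered at random on a planar torus, with degrees of order $k$ and diameter of order $\ell$. For $C\log^2N\le k\le\sqrt N$, we prove that every weight is proportional to the node's own coverage area, up to relative error $O(\log N/\sqrt k)$. This estimate needs no communication. For randomly oriented directional antennas, we prove that the least error of any $T$-round protocol has order $\log(\ell/T)/\sqrt k$, up to a second-order term. Thus $\ell^{0.99}$ rounds improve on zero rounds by only a constant factor, although $\ell$ rounds give the exact weights. For omnidirectional antennas, the first-order error instead decays at least as fast as $1/T$.
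\end{abstract}

\section{Introduction}
A decentralized optimization problem asks $N$ nodes, linked by a graph $G$, to agree on a minimizer of
\begin{equation}
f(x)=\frac1N\sum_{n=1}^N f_n(x),
\end{equation}
where only Node $n$ knows $f_n$. On a directed graph, a node can average what it hears without knowing who hears it. This gives a row-stochastic matrix $W$, whose left Perron vector $\pi$ weighs the nodes unequally. The DT-GO algorithm of Ortega and Jafarkhani \cite{dtgo,dtgo2} divides each gradient by $N\pi_n$, which it learns in a warm-up period. Its analysis takes that period to be complete. One of its motivating examples is a network of radios with unequal transmit powers. We ask what a warm-up of a given length can achieve in such a network.

Earlier methods estimate $\pi$ by power iteration \cite{mai,liang}. Their guarantees involve the ratio $\max\pi/\min\pi$, which can be exponential in $N$ \cite{liang}. Local algorithms for stationary probabilities, and worst-case obstacles to them, appear in \cite{lee,bressan}. For directed Erd\H{o}s--R\'enyi graphs, which mix rapidly, Cooper and Frieze \cite{cooper} approximate $\pi$ by degrees. The closest geometric results are those of Hashimoto, Sun and Jaakkola \cite{hsj} and Bonis \cite{bonis}. They allow non-uniform node densities, but in the plane they need degrees much larger than $\sqrt{N\log N}$ and ranges that vary continuously with position. The pointwise result in \cite{hsj} also assumes equicontinuity of $\pi$. The related perturbative theory of walks and diffusions in isotropic random media \cite{bk,sz,fehrman} treats dimension at least three.

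We determine $\pi$ at every node of a planar network with polylogarithmic degrees, where neighboring radios may differ by constant factors. Our main result, Theorem~\ref{th:main}, then gives matching upper and lower bounds on the accuracy of a $T$-round warm-up. The lower bound holds for every protocol, whatever its message sizes.

The proofs use the perturbation identity for stationary laws \cite{schweitzer} and the method of bounding the influence of each random input through a Green function \cite{go}. The usual energy estimate for that function presupposes that $\pi$ is nearly flat, which is what we need to prove. We resolve this by introducing the random nodes one at a time.

\section{Setup and proposed algorithm}
\subsection{Problem setup}
Let $\TT=(\mathbb R/\ell\mathbb Z)^2$ with $\ell$ an integer, let $\lambda$ be Lebesgue measure, and put $k=N/\ell^2$. Node $n$ has a uniform position $y_n\in\TT$ and a \emph{footprint} $S_n$. The footprints are copies of a random compact set $S$ with
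\[
[-2,2]^2\subseteq S\subseteq[-R,R]^2,
\]
where $R$ is a fixed integer. All positions and footprints are independent. Node $n$ hears Node $m$ when $y_n\in y_m+S_m$, and then $W_{nm}=1/\deg(n)$, the inverse of its in-degree.

The \emph{cells} are the squares $Q_z=z+[0,1)^2$, $z\in\mathbb Z_\ell^2$. Nodes in equal or touching cells hear each other. If all cells are occupied, $G$ is therefore strongly connected, with diameter at most $\ell$. We write
\[
g=\log N,\qquad \eps=g/\sqrt k,\qquad \delta=\eps\log(1/\eps).
\]
Throughout, $k\le\sqrt N$ and $\eps\le\eps_0$, where $\eps_0$ is sufficiently small. In particular, $N$ and $\ell$ are large. The positive constants $\eps_0,c,C$ depend only on $R$ and the law of $S$.

\begin{definition}[Warm-up]
A \emph{$T$-round warm-up} outputs a number $\hat\pi_n>0$ at each Node $n$. This is any measurable function of $n$, of a shared random seed independent of the network, and of the triples $(m,y_m,S_m)$ of the nodes having a path of at most $T$ edges to $n$. The parameters of the model are known. The error is
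\[
\err(\hat\pi)=\max_n\log\frac{\pi_n}{\hat\pi_n}-\min_n\log\frac{\pi_n}{\hat\pi_n}.
\]
\end{definition}
The error ignores a factor common to all nodes, since the stepsize absorbs it.

\subsection{Decentralized averaging}
We represent gossip by the jump process on $\TT$ with generator
\[
\LL=\frac1k\sum_{m=1}^N\LL_{y_m,S_m},\qquad
\LL_{y,S}h(x)=\one_{y+S}(x)\,(h(y)-h(x)).
\]
Let $\mu$ be its invariant measure of mass $\ell^2$ if this is unique, and let $\mu=\lambda$ otherwise. When all cells are occupied, the invariant measure is unique and supported on the nodes. Balancing the flow at $y_n$ gives
\begin{equation}\label{eq:pi}
\pi_n\ \propto\ \deg(n)\,\mu(\{y_n\})=\mu(y_n+S_n).
\end{equation}
The mean generator is $\LL_0h(x)=\int a(x-y)(h(y)-h(x))\,dy$, where $a(x)=\Pp(x\in S)$. Its invariant measure is $\lambda$.

Call a real function $\varphi$ \emph{local} if $|\varphi|\le1$ and it vanishes outside some square $y+[-R,R]^2$. Given $\varphi$, define $h_0$ by $-\LL_0h_0=\varphi-\lambda(\varphi)/\ell^2$ and $\sum_zh_0(z)=0$. For bounded $h$, set
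\[
\psi_h(y,S)=\int_S(h(y)-h(y+x))\,dx,\qquad
\Lambda(h)=\lambda(\LL h)=\frac1k\sum_m\psi_h(y_m,S_m).
\]
The summands of $\Lambda(h)$ are independent and centered when $h$ is fixed. We will show that $\Lambda(h_0)$ is the first-order term of $\mu(\varphi)-\lambda(\varphi)$.

\subsection{Algorithm design}
A node can evaluate only the nearby terms of $\Lambda(h_0)$. We separate them with a polynomial, as in finite-range decompositions \cite{bauer}. If $T<2R$, let $p=1$. Otherwise let $t=\lfloor T/R\rfloor-1$ and
\[
p(u)=\Big(1-\frac{u}{\E|S|}\Big)\Big(\frac{\sin t\vartheta}{t\sin\vartheta}\Big)^2,\qquad u=8R^2\sin^2\vartheta,
\]
where $|S|$ denotes area. This is a polynomial of degree $t$ with $p(0)=1$. With $\tilde p(u)=(1-p(u))/u$, define
\[
h^{\near}=\tilde p(-\LL_0)\varphi,\qquad h^{\far}=p(-\LL_0)h_0 .
\]
Then $h_0-h^{\near}-h^{\far}$ is constant. Each application of $\LL_0$ enlarges supports by at most $R$. Hence $\psi_{h^{\near}}$ vanishes beyond sup-distance $T$ from the center of the square supporting $\varphi$. If all cells are occupied, the sum in Algorithm~\ref{alg} therefore equals $\Lambda(h^{\near})$. For $T=0$ the output is just $|S_n|$.

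\begin{algorithm}[ht]
\caption{Warm-up at Node $n$}\label{alg}
\begin{algorithmic}[1]
\STATE For $T$ rounds, broadcast all known triples $(m,y_m,S_m)$.
\STATE Compute $h^{\near}$ for $\varphi=\one_{y_n+S_n}$.
\STATE Set $\hat\pi_n\gets\max\{1,\ |S_n|+\frac1k\sum_{m\text{ known}}\psi_{h^{\near}}(y_m,S_m)\}$.
\STATE Run DT-GO's minimization period with correction factor $1/\hat\pi_n$.
\end{algorithmic}
\end{algorithm}

\subsection{Incorporating delays}
Suppose that the minimization period runs with a fixed delay $b_{nm}$ on each edge $m\to n$, modeled by virtual nodes as in \cite{dtgo}. Let $\pi_v$ be the extended Perron vector, and put $\bar b=\sum_{n,m}\pi_nW_{nm}b_{nm}$. The first claim below appears in \cite{tr} for doubly stochastic $W$.

\begin{lemma}\label{lem:delay}
Every real node has $\pi_{v,n}=\pi_n/(1+\bar b)$. After rescaling the stepsize, DT-GO with factors $1/\hat\pi_n$ has the same iterates as exactly corrected DT-GO on costs $\gamma_nf_n$, where $e^{-\err(\hat\pi)}\le\gamma_n\le1$.
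\end{lemma}
\begin{IEEEproof}
Give mass $\pi_n$ to Node $n$ and mass $\pi_nW_{nm}$ to each virtual node on $m\to n$. This measure is invariant and has total mass $1+\bar b$. Now take $\gamma_n$ proportional to $\pi_n/\hat\pi_n$, with maximum one.
\end{IEEEproof}
So, whatever the delays, the gradient of the objective is biased by at most $\err(\hat\pi)\max_n\|\nabla f_n\|$. Delays during the warm-up only reduce what a node can hear, so they do not affect our lower bound.

\section{Performance bounds and proofs}
We treat $T=0$ first and then general $T$. Each case rests on a proposition about $\mu$, proved at the end of the section.

\subsection{Case without warm-up}
\begin{proposition}\label{prop:local}
All cells are occupied with probability at least $1-e^{-ck/g}$. If $\varphi$ is local and depends on at most one specified node, then
\[
\Pp\big(|\mu(\varphi)-\lambda(\varphi)|>s\big)\le Ce^{-cs^2k/g},\qquad 0<s\le1 .
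\]
\end{proposition}

\begin{theorem}\label{th:zero}
For any footprint law, with probability at least $1-N^{-2}$, the graph is strongly connected and the choice $\hat\pi_n=|S_n|$ has $\err(\hat\pi)\le C\log N/\sqrt k$.
\end{theorem}
\begin{IEEEproof}
Apply Proposition~\ref{prop:local} with $s=C\eps$ to the $N$ functions $\one_{y_n+S_n}$. Then use \eqref{eq:pi} and $|S_n|\ge16$.
\end{IEEEproof}
In particular $c\le N\pi_n\le C$ for all $n$, so the correction matrix $D$ in the rate of \cite{dtgo} satisfies $\|D\|_2\le C(1+\bar b)$.

\subsection{Case with warm-up}
\begin{assumption}\label{ass}
The footprint $S$ is convex, and its law is invariant under rotations about the origin.
\end{assumption}
Let $v_S=\int_Sx\,dx$. An omnidirectional radio with random power has a centered disc as its footprint, so $v_S=0$. A randomly oriented directional antenna, such as a displaced disc or ellipse, has $v_S\ne0$.

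\begin{proposition}\label{prop:linear}
Under Assumption~\ref{ass}, let $\varphi$ be local and depend on at most one specified node. With probability at least $1-N^{-5}$,
\[
|\mu(\varphi)-\lambda(\varphi)-\Lambda(h_0)|\le C\eps\delta .
\]
\end{proposition}

\begin{theorem}\label{th:main}
Under Assumption~\ref{ass}, let $1\le T\le\ell/\log N$ and $H=\log(\ell/T)$.
\begin{enumerate}[(i)]
\item With probability at least $1-C/H$, Algorithm~\ref{alg} has
$\err(\hat\pi)\le CH/\sqrt k+C\eps\delta$.
\item If $\Pp(v_S\ne0)>0$, then every $T$-round warm-up has, with probability at least $1-C/H$,
\[
\err(\hat\pi)\ge cH/\sqrt k-C\eps\delta .
\]
\item If $v_S=0$ almost surely, then with probability at least $1-N^{-2}$, Algorithm~\ref{alg} has
$\err(\hat\pi)\le CT^{-1}\sqrt{\log N/k}+C\eps\delta$.
\end{enumerate}
\end{theorem}

If $k\ge\log^5N$, the term $\eps\delta$ is negligible in (i) and (ii) over the whole range of $T$. If $T\le\ell^{1-\gamma}$ for a fixed $\gamma>0$, then $H\ge\gamma g/4$. In that case (ii) matches Theorem~\ref{th:zero} up to a constant as soon as $k\ge C_\gamma\log^2N$. In particular, the condition $k/\log^2N\to\infty$ for vanishing error cannot be replaced by a large constant ratio.

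\begin{IEEEproof}[Proof of (i) and (iii)]
For nonzero $\xi\in(2\pi/\ell)\mathbb Z^2$, write $\hat h(\xi)=\int h(x)e^{-i\xi\cdot x}dx$ and $\langle\xi\rangle=\min\{|\xi|,1\}$. The transform of $\psi_h(\cdot,S)$ is $\beta_S\hat h$, where
\[
\beta_S(\xi)=\int_S(1-e^{i\xi\cdot x})\,dx=-i\xi\cdot v_S+O(|\xi|^2).
\]
Thus $|\beta_S|\le C\langle\xi\rangle$, and $|\beta_S|\le C\langle\xi\rangle^2$ if $v_S=0$. The symbol of $-\LL_0$ is $\alpha=\E\beta_S=\E|S|-\hat a$. It lies in $[0,8R^2]$ and is comparable to $\langle\xi\rangle^2$. Hence $|p(\alpha)|\le C\min\{1,(T\langle\xi\rangle)^{-2}\}$.

For local $\varphi$ we have $|\psi_{h^{\far}}|\le C\sqrt g$. When $p=1$, this follows from Lemma~\ref{lem:energy} below. Otherwise $|p(\alpha)|\le|\hat a|$, and Fourier inversion with Cauchy--Schwarz gives the bound $C\ell^{-2}\sum_\xi|\hat\varphi||\hat a|/\langle\xi\rangle\le C$.

By Parseval's identity,
\[
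I(\varphi)\coloneqq\E\int\psi_{h^{\far}}(y,S)^2dy
=\ell^{-2}\sum_{\xi\ne0}|\hat\varphi|^2p(\alpha)^2\,\frac{\E|\beta_S|^2}{\alpha^2}.
\]
Frequencies $|\xi|>1$ contribute $O(T^{-4})$. Summing over the others gives
\begin{equation}\label{eq:I}
I(\varphi)\le CH,\qquad I\big(\varphi-\lambda(\varphi)\one_{Q_z}\big)\le Cs^2/T^2 .
\end{equation}
In the second bound, $z$ is within distance $s\ge1$ of the support of $\varphi$, so the transform of the difference is $O(s|\xi|)$. If $v_S=0$ almost surely, the same sum gives $I(\varphi)\le C/T^2$.

For these functions and $1\le u\le Cg$, Bernstein's inequality gives
\begin{equation}\label{eq:bern}
|\Lambda(h^{\far})|\le C\sqrt{Iu/k}+C\eps^2
\end{equation}
with probability at least $1-2e^{-u}$. If the function depends on Node $n$, we condition on that node, whose own term is $O(\sqrt g/k)$.

By \eqref{eq:pi} and Proposition~\ref{prop:linear}, the algorithm's error is at most $C\eps\delta+C\max_n|\Lambda(h_n^{\far})|$, where $h_n^{\far}$ corresponds to $\one_{y_n+S_n}$. Taking $u=5g$ proves (iii).

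For (i), choose a net of $O(\ell^2/s^2)$ cells with spacing $s=\lceil T/\sqrt g\rceil$. Since $\log(\ell/s)\le2H$, inequality \eqref{eq:bern} with $u=6H$ bounds the far terms of all their indicators by $CH/\sqrt k+C\eps^2$, outside probability $Ce^{-2H}$. Compare each node with its nearest net cell, using the second bound in \eqref{eq:I} and $u=5g$. This adds $C(s/T)\sqrt{g/k}+C\eps^2$. If $T\ge\sqrt g$, then $s\sqrt g/T\le2$. Otherwise $s=1$ and $H\ge cg$. Both cases give (i).
\end{IEEEproof}

\begin{IEEEproof}[Proof of (ii)]
Let $\rho=4RT$ and $B=\lfloor H/4\rfloor$. As $H\ge\log\log N$ is large, there are $2^B$ lattice sites $z_i$ at mutual distances at least $2^{B+2}\rho$. Let $U$ be the union of the discs of radius $\rho$ about them. Condition on the seed and on the labels and data of the nodes in $U$. Outside probability $N^{-2}$, each $Q_{z_i}$ is occupied and at least $N/2$ nodes remain. The remaining nodes are independent, with positions uniform on $U^c$.

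The numbers $u_i=\sum_{y_n\in Q_{z_i}}\hat\pi_n/\deg(n)$ are now fixed. By \eqref{eq:pi}, the same sums with $\pi_n$ are proportional to $\mu(Q_{z_i})$. Let $\psi_i$ and $\Lambda_i$ denote $\psi_{h_0}$ and $\Lambda(h_0)$ for $\varphi=\one_{Q_{z_i}}$. The two propositions give $\log\mu(Q_{z_i})=\Lambda_i+O(\eps\delta)$ for all $i$, outside unconditional probability $N^{-2}$. On that event,
\[
\err(\hat\pi)\ge Y-C\eps\delta,\qquad
Y=\max_{i,j}\big(\Lambda_i-\Lambda_j-\log(u_i/u_j)\big).
\]

\emph{The unseen nodes separate the sites.} We claim that for a remaining node and $i\ne j$,
\begin{equation}\label{eq:sep}
cH/\ell^2\le\operatorname{Var}(\psi_i-\psi_j)\le CH/\ell^2 .
\end{equation}
On $U^c$ each $\psi_i$ equals its far part, so \eqref{eq:I} gives the upper bound. For the lower bound, fix a smooth $\theta_0$ equal to one on the unit disc and zero outside radius two. Set
\[
\theta(y)=\frac1B\sum_{b=1}^B\theta_0\Big(\frac{y-z_i}{2^b\rho}\Big).
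\]
Then $\theta(z_i)=1$, $\theta(z_j)=0$, and $\nabla\theta=0$ on $U$. By scaling, both $\int|\nabla\theta|^2$ and $\ell^{-2}\sum_\xi|\xi||\hat\theta|$ are at most $C/B$. Rotation invariance gives, uniformly in $\xi\ne0$,
\[
\frac{\hat\one_{Q_0}(\xi)}{\alpha(\xi)}\,\E[-i(\xi\cdot v_S)\beta_S(\xi)]=-\sigma+O(|\xi|),
\qquad \sigma=\frac{2\,\E|v_S|^2}{\E\int_S|x|^2dx}>0 .
\]
Parseval's identity and Fourier inversion now yield
\[
\E\int(\psi_i-\psi_j)(y,S)\,v_S\cdot\nabla\theta(y)\,dy=-\sigma+O(1/B).
\]
The test variable $v_S\cdot\nabla\theta(y)$ is centered and vanishes on $U$. Cauchy--Schwarz therefore proves the lower bound in \eqref{eq:sep}.

\emph{The maximum is large.} Take an independent copy of the remaining nodes, and put
\[
t_{im}=\big(\psi_i(y_m,S_m)-\psi_i(y'_m,S'_m)\big)/k .
\]
Then $|t_{im}|\le C\sqrt g/k$, and $\|t_i-t_j\|_2^2$ has mean comparable to $H/k$ by \eqref{eq:sep}. Its summands are at most $Cg/k^2$. Chernoff bounds over the $4^B$ pairs show that all these squared distances exceed $cH/k$ with probability at least $1/2$. They also show that the maximum has mean at most $C(H/k+Bg/k^2)\le CH/k$.

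We use Talagrand's minoration for independent random signs $s_m$ \cite[Sec.~6.4]{tal}. If $K$ vectors $t_i$ have mutual Euclidean distances at least $d_2$ and entries bounded by $d_\infty$, then
\[
\E\max_i\sum_ms_mt_{im}\ge c\min\{d_2\sqrt{\log K},\ d_2^2/d_\infty\}.
\]
The range of a vector is a seminorm, and the columns of $(t_{im})$ are independent and symmetric. Hence
\[
2\,\E Y\ge\E\max_i\sum_mt_{im}=\E\max_i\sum_ms_mt_{im}\ge cH/\sqrt k .
\]
The Efron--Stein inequality, applied at the pair attaining $Y$, gives $\operatorname{Var}Y\le\E\max_{i,j}\|t_i-t_j\|_2^2\le CH/k$. Chebyshev's inequality proves (ii).
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:local}}
We interpolate between $\LL_0$ and $\LL$. A \emph{configuration} $\omega$ has $N$ coordinates, each a pair $(y,S)$ or the symbol $*$. A starred node contributes its mean $\LL_*=\LL_0/\ell^2$ to $k\LL$. Under $\Pp_j$ the first $j$ nodes are random and the others are starred. Configurations that differ in one coordinate are \emph{neighbors}.

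Let $\nu$ be the measure to which each node contributes mass $1/k$, placed at its position or spread uniformly if it is starred. Write $\LL h(x)=\int(h(y)-h(x))\,q(x,dy)$. Then $q(x,\cdot)\le\nu$, with equality on the nine cells around $x$, and $q(x,\cdot)$ vanishes outside $x+[-R,R]^2$. Translation invariance gives
\begin{equation}\label{eq:mean}
\E_j\nu=\E_j\mu=\lambda\qquad\text{for every }j.
\end{equation}
If $\nu$ charges every cell, the process satisfies Doeblin's condition. Its invariant measure is then unique, and each bounded $\varphi$ has a bounded \emph{potential} $h$, defined by
\[
-\LL h=\varphi-\mu(\varphi)/\ell^2,\qquad \textstyle\sum_zh(z)=0 .
\]
Call $\omega$ \emph{good} if all $\nu(Q_z)$ and $\mu(Q_z)$ lie in $[1/2,3/2]$. The fully starred configuration is good, and there $h=h_0$.

For $y\in Q_z$, let $o_h(y)$ be the oscillation of $h$ on $z+[-3R,3R]^2$. Set
\[
[h]^2=\sum_zo_h(z)^2,\qquad \|\varphi\|^2=\sum_z\sup_{Q_z}|\varphi|^2 .
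\]
Expand a potential on the lattice as $h(z)=\sum_{\zeta\ne0}c_\zeta e_\zeta(z)$, with $e_\zeta$ the characters of $\mathbb Z_\ell^2$. The reciprocals of the nonzero eigenvalues of the lattice Laplacian sum to $O(\ell^2\log\ell)$. Cauchy--Schwarz thus gives
\begin{equation}\label{eq:wiener}
\sum_\zeta|c_\zeta|+\sup|h|\le C\sqrt g\,[h].
\end{equation}

\begin{lemma}\label{lem:energy}
At a good configuration, the potential of a bounded complex function $\varphi$ satisfies
\[
[h]^2\le C\big(|\mu(\varphi\bar h)|+g|\mu(\varphi)|^2+\|\varphi\|^2\big).
\]
If $\varphi$ is local, then $[h]\le C\sqrt g$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal E_z=\int_{Q_z}\int|h(y)-h(x)|^2q(x,dy)\mu(dx)$. From $\mu(\LL|h|^2)=0$ and \eqref{eq:wiener},
\[
\sum_z\mathcal E_z=-2\operatorname{Re}\mu(\bar h\LL h)\le2|\mu(\varphi\bar h)|+C\sqrt g\,|\mu(\varphi)|\,[h].
\]
Let $m_z$ be the $\mu$-average of $h$ on $Q_z$. If $Q_{z'}$ equals or touches $Q_z$, Jensen's inequality gives $\int_{Q_{z'}}|h-m_z|\,d\nu\le C\sqrt{\mathcal E_z}$. Hence $|m_z-m_{z'}|\le C(\sqrt{\mathcal E_z}+\sqrt{\mathcal E_{z'}})$. For every $x\in Q_z$,
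\[
q(x,\TT)(h(x)-m_z)=\int(h(y)-m_z)\,q(x,dy)+\varphi(x)-\mu(\varphi)/\ell^2 .
\]
Here $q(x,\TT)\ge1/2$, and the integral is at most $C\sum_{|z'-z|_\infty\le R+1}\sqrt{\mathcal E_{z'}}$ in modulus. Summing squares gives $[h]^2\le C(\sum_z\mathcal E_z+\|\varphi\|^2+|\mu(\varphi)|^2)$. Young's inequality proves the first claim. For local $\varphi$, use $|\mu(\varphi\bar h)|\le C\sup|h|$ and \eqref{eq:wiener}.
\end{IEEEproof}

For a function $Z$ of the configuration, let $V(Z)=\sum_m\E'|Z(\omega^{(m)})-Z(\omega)|^2$. Here $\omega^{(m)}$ has a fresh random node in coordinate $m$, and $\E'$ averages over that node. Say that $Z$ has \emph{sensitivity} $K$ at $\omega$ if $V(Z)\le K^2/k$ and $|Z(\omega')-Z(\omega)|\le K/k$ for all neighbors $\omega'$.

Write $o_h(\omega_m)$ for $o_h(y_m)$, or for the average of $o_h$ when $\omega_m=*$. At a good configuration, both $\sum_mo_h(\omega_m)^2$ and $\sum_m\E'o_h(\omega'_m)^2$ are at most $2k[h]^2$. Thus a bound
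\begin{equation}\label{eq:crit}
k|Z(\omega')-Z(\omega)|\le C\big(o_h(\omega_m)+o_h(\omega'_m)\big)
\end{equation}
for all neighbors implies sensitivity $C[h]$.

\begin{lemma}\label{lem:sens}
Let $\omega$ be good, and let $h$ be the potential of a fixed $\varphi$ at $\omega$. A neighbor in coordinate $m$ has an invariant measure $\mu'$ with $\max_z\mu'(Q_z)\le2$ and
\begin{equation}\label{eq:pert}
k\big(\mu'(\varphi)-\mu(\varphi)\big)=\mu'\big(\LL_{\omega'_m}h-\LL_{\omega_m}h\big).
\end{equation}
Consequently $\mu(\varphi)$ has sensitivity $C[h]$ at $\omega$.
\end{lemma}
\begin{IEEEproof}
The neighbor still charges every cell. We have $\mu'(\varphi)-\mu(\varphi)=-\mu'(\LL h)=\mu'((\LL'-\LL)h)$, which is \eqref{eq:pert}. Its right side is at most $CM'(o_h(\omega_m)+o_h(\omega'_m))$ in modulus, where $M'=\max_z\mu'(Q_z)$. Taking $\varphi=\one_{Q_z}$ and using Lemma~\ref{lem:energy} gives $M'\le3/2+CM'\sqrt g/k$. So $M'\le2$, and \eqref{eq:crit} holds.
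\end{IEEEproof}

For a function of independent variables and $s\ge2$, the moment inequality of \cite[Thm.~2]{bblm} states that
\begin{equation}\label{eq:bblm}
\|Z-\E Z\|_{L^s}\le C\sqrt s\,\big\|\sqrt{V(Z)}\big\|_{L^s}.
\end{equation}
In particular, sensitivity $C\sqrt g$ everywhere implies $\Pp_j(|Z-\E_jZ|>s)\le Ce^{-cs^2k/g}$ for $s>0$. The next lemma needs the sensitivity bound only where the quantities to be estimated are already small.

\begin{lemma}\label{lem:boot}
Fix $A$, and let $\eps$ be small in terms of $A$. Let $\mathcal Z$ be a family of at most $N^A$ complex functions, bounded by $N^A$ and centered under every $\Pp_j$. Suppose that each has sensitivity $A\sqrt g$ at every good configuration where $\max_{\mathcal Z}|Z|\le1$. Then there is a function $\chi$ such that, with constants depending on $A$:
\begin{enumerate}[(i)]
\item Outside $\Pp_N$-probability $e^{-ck/g}$, the configuration is good, and $\chi=1$ on it and on all its neighbors.
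\item Each $\chi Z$ has sensitivity $C\sqrt g$ everywhere, and $|\E_N\chi Z|\le e^{-ck/g}$.
\item $\Pp_N(|Z|>s)\le Ce^{-cs^2k/g}$ for $0<s\le1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Add the functions $2(\nu(Q_z)-1)$ and $2(\mu(Q_z)-1)$ to $\mathcal Z$. They satisfy the hypotheses, after increasing $A$, by \eqref{eq:mean} and Lemmas~\ref{lem:energy} and~\ref{lem:sens}. Now $M\coloneqq\max_{\mathcal Z}|Z|\le1$ implies goodness. Put
\[
\kappa=10Ag,\qquad F=\kappa^{-1}\log\sum_{\mathcal Z}e^{\kappa|Z|},\qquad \chi=\min\{1,(3-4F)_+\}.
\]
Note that $M\le F\le M+0.1$.

Suppose $M(\omega)\le1$, and let $\Delta$ denote the change on passing to a neighbor. Then $\kappa|\Delta Z|\le1$. It follows that $|\Delta F|\le2\sum_Zw_Z|\Delta Z|$, where the weights $w_Z\propto e^{\kappa|Z(\omega)|}$ sum to one. By Jensen's inequality, $F$ has sensitivity $C\sqrt g$ at $\omega$, and hence so do $\chi$ and $\chi Z$.

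If $M(\omega)>1$, then $\chi$ vanishes at $\omega$ and at all its neighbors. Indeed, a neighbor with $\chi>0$ has $M<3/4$, and the hypothesis at that neighbor forces $M(\omega)\le1$. So $\chi$ and $\chi Z$ have sensitivity $C\sqrt g$ everywhere.

Since $k/g=\eps^{-2}\log N$, concentration and a union bound give a constant $c_1$ with the following property. For every $j$, outside $\Pp_j$-probability $e^{-c_1k/g}$, the functions $\chi$ and $\chi Z$ are all within $0.1$ of their means.

We prove by induction that $\Pp_j(M>0.3)\le e^{-c_1k/g}$. Under $\Pp_0$ the configuration is deterministic, so $M=0$. Assume the claim for $j$. As $M\le0.3$ implies $\chi=1$,
\[
\E_j\chi\ge0.99,\qquad |\E_j\chi Z|=|\E_j(1-\chi)Z|\le N^Ae^{-c_1k/g}\le0.01 .
\]
Passing to $j+1$ changes one coordinate, so these means move by at most $C\sqrt g/k\le0.01$. Outside probability $e^{-c_1k/g}$, we then have $\chi\ge0.88$ and all $\chi|Z|\le0.12$. Thus $M\le0.3$, which completes the induction.

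When $M\le0.3$, all neighbors have $F\le1/2$. This proves (i) and (ii). Concentration of $\chi Z$ gives (iii), which is trivial for $s\le\sqrt{g/k}$.
\end{IEEEproof}

For deterministic $\varphi$, Proposition~\ref{prop:local} follows by taking $\mathcal Z=\{\mu(\varphi)-\lambda(\varphi)\}$. If $\varphi$ depends on Node $n$, keep $\varphi$ fixed and resample that node. The deterministic case applies to the resampled configuration. When that configuration is good, restoring the node changes $\mu(\varphi)$ by at most $C\sqrt g/k$, by Lemma~\ref{lem:sens}. This proves the proposition.

\subsection{Proof of Proposition~\ref{prop:linear}}
Restoring one node also changes $\Lambda(h_0)$ by at most $C\sqrt g/k$. So it suffices to treat deterministic $\varphi$, with failure probability $N^{-9}$. Put $o=o_{h_0}$, and recall that $[h_0]\le C\sqrt g$.

Call an event \emph{typical} if it fails with probability at most $e^{-c\delta^2k/g}=N^{-c\log^2(1/\eps)}$. Goodness is typical, and so is an intersection of polynomially many typical events with a common $c$. We show that $h$ is typically close to $h_0$, and deduce that each node has little influence on the remainder.

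\emph{Step 1: the stationary current is small.} This estimate plays the role of the $H_{-1}$ condition for divergence-free drifts \cite{kt}. Order the cells arbitrarily, and write $z\wedge z'$ for the earlier of two cells. Define
\[
\Phi_{zz'}=\int_{Q_z}\int_{Q_{z'}}(h_0(y)-h_0(x))\,q(x,dy)\mu(dx),\qquad
J_\zeta=\sum_{z,z'}e_\zeta(z\wedge z')\,\Phi_{zz'} .
\]
The measure $\E_j[\mu(dx)q(x,dy)]$ is invariant under translations and under $(x,y)\mapsto(-x,-y)$. It is therefore symmetric in $x$ and $y$, so $\E_jJ_\zeta=0$. Also $|J_\zeta|\le C\ell^4\sqrt g$.

Fix a good configuration with all $|J_\zeta|\le1$. Write $J_\zeta=\mu(\varphi_\zeta)$, where for $x\in Q_z$,
\[
\varphi_\zeta(x)=\sum_{z'}e_\zeta(z\wedge z')\int_{Q_{z'}}(h_0(y)-h_0(x))\,q(x,dy).
\]
Then $|\varphi_\zeta|\le Co$. Let $u$ be the potential of $\varphi_\zeta$, with lattice coefficients $c_{\zeta'}$. Replacing $u(x)$ by $u(z\wedge z')$ costs at most $C[u][h_0]$. Hence, by \eqref{eq:wiener},
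\[
|\mu(\varphi_\zeta\bar u)|\le\sum_{\zeta'}|c_{\zeta'}||J_{\zeta-\zeta'}|+C[u][h_0]\le C\sqrt g\,[u].
\]
Lemma~\ref{lem:energy} gives $[u]\le C\sqrt g$. At a neighbor, $J_\zeta$ changes by $(\mu'-\mu)(\varphi_\zeta)+\mu'(\varphi'_\zeta-\varphi_\zeta)$. By Lemma~\ref{lem:sens}, these two terms obey \eqref{eq:crit} with $u$ and $h_0$, respectively. Lemma~\ref{lem:boot} now shows that typically $|J_\zeta|\le\delta$ for all $\zeta$.

\emph{Step 2: local averages.} Let $q_0$ be the kernel of $\LL_0$. Typically, for all $x$ and $z'$,
\begin{equation}\label{eq:unif}
\Big|\int_{Q_{z'}}(h_0(y)-h_0(x))\,(q-q_0)(x,dy)\Big|\le C\delta\,o(x).
\end{equation}
To see this for $x\in Q_z$, split the integrand at $h_0(z)$. It then suffices to bound $(q-q_0)(x,\phi)$ by $C\delta$ for polynomially many fixed functions with $|\phi|\le1$. On a grid of mesh $\eta=1/N$, this is Bernstein's inequality.

Suppose that $|x-x_0|_\infty\le\eta$ for a grid point $x_0$. By convexity, Node $m$ can cover just one of these points only if $x_0-y_m\in(1+\eta)S_m\setminus(1-\eta)S_m$. The number of such nodes has bounded mean, so it is typically at most $C\delta k$. Likewise $q_0$ changes by $O(\eta)$. This proves \eqref{eq:unif}.

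Let $r=(\LL-\LL_0)h_0$, and let $\Phi^0$ be the value of $\Phi$ in the fully starred configuration. By \eqref{eq:unif} and Proposition~\ref{prop:local}, typically
\begin{equation}\label{eq:r}
|r|\le C\delta o,\qquad |\Phi_{zz'}-\Phi^0_{zz'}|\le C\delta\,o(z),\qquad
|\mu(r)|=|\mu(\varphi)-\lambda(\varphi)|\le\delta .
\end{equation}
For the middle bound, first replace $q$ by $q_0$, and then $\mu$ by $\lambda$.

\emph{Step 3: comparison of potentials.} The function $w=h-h_0$ is the potential of $r$. Let $\tilde w$ equal $w(z)$ on $Q_z$. By \eqref{eq:r}, $|\mu(r(w-\tilde w))|\le C\delta\sqrt g\,[w]$. Moreover,
\[
\mu(r\tilde w)=\sum_{z,z'}w(z)(\Phi_{zz'}-\Phi^0_{zz'})-(\mu-\lambda)(\tilde w\,\LL_0h_0).
\]
Recall that $\LL_0h_0=\lambda(\varphi)/\ell^2-\varphi$. Applying Proposition~\ref{prop:local} to all $\one_{Q_z}$ and $\varphi\one_{Q_z}$ typically bounds the last term by $C\delta\sup|w|$.

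In the sum, replace $w(z)$ by $w(z\wedge z')$ at cost $C\delta[w][h_0]$. The terms with $\Phi^0$ then cancel, because $\Phi^0$ is antisymmetric. What remains is $\sum_\zeta c_\zeta J_\zeta$, with $c_\zeta$ the coefficients of $w$. Step~1 and \eqref{eq:wiener} give $|\mu(rw)|\le C\delta\sqrt g\,[w]$. By Lemma~\ref{lem:energy} and \eqref{eq:r}, typically
\[
[w]\le C\delta\sqrt g .
\]

\emph{Step 4: the remainder.} The function $Z=\mu(\varphi)-\lambda(\varphi)-\lambda(\LL h_0)$ satisfies the hypotheses of Lemma~\ref{lem:boot}, by \eqref{eq:mean}, \eqref{eq:crit} and Lemma~\ref{lem:sens}. Let $\chi$ be the resulting cutoff. With $\mathcal D=\LL_{\omega'_m}-\LL_{\omega_m}$, identity \eqref{eq:pert} gives
\[
k\,\Delta Z=\mu'(\mathcal Dw)+(\mu'-\mu)(\mathcal Dh_0)+(\mu-\lambda)(\mathcal Dh_0).
\]
We show that each term typically contributes at most $C\delta^2g/k$ to $V(Z)$. For the first term this is Step~3. For the second it follows from Lemma~\ref{lem:sens}, since $\LL_{y,S}h_0$ is $o(y)$ times a local function and $\sqrt g/k\le\delta$.

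For the third term, put $\Gamma(y,S)=(\mu-\lambda)(\LL_{y,S}h_0)$. By Proposition~\ref{prop:local}, the bound $|\Gamma|\le\delta o$ is typical at all existing nodes, and also at each fixed $(y,S)$. At good configurations $|\Gamma|\le Co$ everywhere. Fubini's theorem and Markov's inequality then show that typically $\E'\Gamma^2\le C\delta^2\E'o^2$ for a fresh node. Summing over $m$ gives the required bound.

Thus $V(\chi Z)\le C\delta^2g/k$ typically, and $V(\chi Z)\le Cg/k$ always. Inequality \eqref{eq:bblm} with $s=10g$ yields
\[
\|\chi Z-\E\chi Z\|_{L^s}\le C\eps\big(\delta+e^{-c\log^2(1/\eps)}\big)\le C\eps\delta .
\]
Markov's inequality and Lemma~\ref{lem:boot}(i)--(ii) give $|Z|\le C\eps\delta$ outside probability $N^{-9}$. This proves the proposition.

\section{Conclusions}
In a random planar network with degrees much larger than $\log^2N$, a radio can replace the warm-up of DT-GO by its own coverage area. The resulting bias vanishes as $k/\log^2N$ grows, under arbitrary fixed delays. With directional antennas, no protocol improves the order of the weight error unless it runs for $\ell^{1-o(1)}$ rounds. With omnidirectional antennas, short warm-ups already suppress the first-order error.

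Our proofs require uniform placement on a torus, and Algorithm~\ref{alg} uses positions and the footprint law when $T\ge2R$. We have not treated degrees below $C\log^2N$, nor proved a lower bound for omnidirectional antennas.

\end{document}
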